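\documentclass[12pt,reqno]{amsart}

\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\def\bB{\mathbb{B}}
\def\bC{\mathbb{C}}
\def\bH{\mathbb{H}}
\def\bM{\mathbb{M}}
\def\bP{\mathbb{P}}
\def\bR{\mathbb{R}}
\def\cD{\mathcal{D}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\def\cU{\mathcal{U}}
\def\cX{\mathcal{X}}
\def\id{\mathrm{id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\allowdisplaybreaks

\title[Regularity of the Cartan barycentric trajectory]
{The exact regularity of the Cartan barycentric trajectory
of a geometric mean flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

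\begin{abstract}
For a probability measure with finite first moment on positive definite
matrices, Hiai and Lim proved that the Cartan barycentric trajectory of the
geometric mean flow is locally Lipschitz and differentiable at $t=0$, and they
asked about other values of $t$. Under the same hypothesis, and for operators
on any Hilbert space, we show that the trajectory is $C^2$ on $\bR$ and real
analytic on $\bR\setminus\{0\}$, and we compute its derivative. For matrices
and almost every starting point, each higher order of smoothness at $t=0$, up
to analyticity, is characterized by the tail of the condition number. Rates
in the Lie-Trotter formula follow.
\end{abstract}

\maketitle

\noindent \textit{2020 Mathematics Subject Classification}. 47A64, 47B65,
15B48, 60B11

\noindent \textit{Key words and phrases.} Positive operator, Cartan barycenter,
Karcher equation, geometric mean flow, analyticity, Lie-Trotter formula

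\section{Introduction and main theorems}

Let $\bB$ be the algebra of bounded operators on a complex Hilbert space, with
the operator norm $\|\cdot\|$. Write $\bH$ for its self-adjoint part and $\bP$
for the cone of positive invertible operators; in dimension $m<\infty$ these
are $\bM_m$, $\bH_m$ and $\bP_m$. The \emph{Thompson metric}
$d(A,B)=\|\log A^{-1/2}BA^{-1/2}\|$ induces the norm topology on $\bP$, and the
\emph{weighted geometric means} are
$$
A\#_tB:=A^{1/2}(A^{-1/2}BA^{-1/2})^tA^{1/2},\qquad t\in\bR.
$$

Let $\cP^1(\bP)$ consist of the Borel probability measures $\mu$ on $\bP$ that
are carried by a separable set and satisfy $\int\|\log A\|\,d\mu(A)<\infty$.
For each such $\mu$ the \emph{Karcher equation}
\begin{equation}\label{Karcher}
\int_\bP\log Z^{-1/2}AZ^{-1/2}\,d\mu(A)=0,\quad\mbox{equivalently}\quad
\int_\bP\log(Z^{-1}A)\,d\mu(A)=0,
\end{equation}
has exactly one solution $Z=G(\mu)$ in $\bP$. Moreover,
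\begin{equation}\label{contract}
d(G(\mu),G(\nu))\le d_1^W(\mu,\nu),\qquad\mu,\nu\in\cP^1(\bP),
\end{equation}
where $d_1^W$ is the $1$-Wasserstein distance for $d$. See \cite{LL},
\cite[Theorems 3.2 and 4.3]{LP} and \cite[Theorem 5.3]{La}. On $\bP_m$ the
metric $d$ is equivalent to the Riemannian distance, and $G(\mu)$ is the
\emph{Cartan barycenter} \cite[Theorem 3.1]{HL1}. We keep that name in general.

\begin{definition}[Hiai and Lim \cite{HL2}]
Let $X\in\bP$ and $\mu\in\cP^1(\bP)$. The \emph{geometric mean flow}
$X\#_t\mu$ is the image of $\mu$ under $A\mapsto X\#_tA$, and its \emph{Cartan
barycentric trajectory} is
$$
\beta_X(t):=G(X\#_t\mu),\qquad t\in\bR.
$$
\end{definition}

We write $\mu^t:=I\#_t\mu$ and
\begin{gather*}
H_X(A):=\log X^{-1/2}AX^{-1/2},\qquad M_X:=\int_\bP H_X(A)\,d\mu(A),\\
Y_X(t):=X^{-1/2}\beta_X(t)X^{-1/2}.
\end{gather*}

The main theorem of \cite{HL2} says that, for matrices, $\beta_X$ is locally
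Lipschitz and is differentiable at $0$, with $Y_X'(0)=M_X$. The existence and
the form of $\beta_X'(t)$ for $t\ne0$ are posed as a problem in
\cite[Section 4\,(2)]{HL2}. Differentiability on $[-\alpha,\alpha]$ is announced
there under the condition $\int(\|A\|+\|A^{-1}\|)^{2\alpha}\,d\mu(A)<\infty$,
which is an exponential moment of the distance. Later, Lawson \cite{La} proved
that the Karcher mean of finitely many operators is analytic in each variable,
and Pennec \cite{Pe} expanded the Riemannian barycenter of a measure with small
support to fourth order. These two results concern measures of bounded support.

Our first theorem solves the problem with no assumption beyond the first
moment. Put $(\ad L)K:=[L,K]$ and, with $B_j$ the Bernoulli numbers,
$$
b(z):=\frac z{e^z-1}=\sum_{j\ge0}\frac{B_j}{j!}z^j,\qquad
\psi(z):=b(z)+\frac z2=\frac z2\coth\frac z2.
$$
For $L\in\bH$ the operator $\ad L$ on $\bB$ has real spectrum, so $b(\ad L)$ and
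$\psi(\ad L)$ are defined. All derivatives below are taken in the operator norm.

\begin{theorem}\label{T:main}
For every $X\in\bP$ and $\mu\in\cP^1(\bP)$, the trajectory $\beta_X$ is of class
$C^2$ on $\bR$ and real analytic on $\bR\setminus\{0\}$. For $t\in\bR$, put
$Y:=Y_X(t)$ and $L(A):=\log Y^{-1/2}e^{tH_X(A)}Y^{-1/2}$. Then
\begin{equation}\label{deriv}
Y^{-1/2}Y_X'(t)Y^{-1/2}=\biggl(\int_\bP\psi(\ad L)\,d\mu\biggr)^{-1}
\int_\bP b(\ad L)\bigl(Y^{-1/2}H_XY^{1/2}\bigr)\,d\mu.
\end{equation}
At the origin, $\beta_X'(0)=X^{1/2}M_XX^{1/2}$ and
$\beta_X''(0)=X^{1/2}M_X^2X^{1/2}$.
\end{theorem}

Thus $t=0$ is the only possible singularity. What happens there depends on the
distribution of the condition number, which we measure by
$$
\ell(A):=1+\log\bigl(\|A\|\,\|A^{-1}\|\bigr).
$$
For real $p\ge1$, we say that $\mu$ satisfies $(T_p)$ if
$$
\begin{cases}
\int_\bP\ell^p\,d\mu<\infty&\mbox{when $p$ is an even integer},\\
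\mu(\ell>r)=o(r^{-p})\ \mbox{ as }r\to\infty&\mbox{when $p$ is an odd integer},\\
\mu(\ell>r)=O(r^{-p})\ \mbox{ as }r\to\infty&\mbox{when $p$ is not an integer}.
\end{cases}
$$
Every $\mu\in\cP^1(\bP)$ satisfies $(T_1)$. For non-integral $q$, the class
$C^q$ consists of the maps whose derivative of order $\lfloor q\rfloor$ is
locally H\"older continuous with exponent $q-\lfloor q\rfloor$.

\begin{theorem}\label{T:main2}
Let $\mu\in\cP^1(\bP_m)$ and $1\le p<\infty$. The following are equivalent:
\begin{itemize}
\item[(i)] $\mu$ satisfies $(T_p)$;
\item[(ii)] $\beta_X\in C^{p+1}(\bR)$ for every $X$;
\item[(iii)] the set of $X$ with $\beta_X\in C^{p+1}(\bR)$ is not Lebesgue null.
\end{itemize}
So are the following:
\begin{itemize}
\item[(a)] $\ell$ is bounded on the support of $\mu$;
\item[(b)] $\beta_X$ is real analytic on $\bR$ for every $X$;
\item[(c)] the set of $X$ with $\beta_X$ real analytic on $\bR$ is not Lebesgue
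null.
\end{itemize}
The implications {\rm(i)}$\Rightarrow${\rm(ii)} and
{\rm(a)}$\Rightarrow${\rm(b)} hold on every Hilbert space.
\end{theorem}

For example, let $\mu$ give mass $w_k$ to $\mathrm{diag}(e^k,e^{-k})$, $k\ge1$.
If $w_k$ is proportional to $k^{-3}$, then almost no trajectory is $C^3$. If
$w_k$ is proportional to $e^{-k^2}$, then all trajectories are $C^\infty$ and
almost none is analytic at $0$.

The conditions $(T_p)$ are modelled on those that govern a characteristic
function at the origin \cite{Zy,Pi,Wo}. The implicit function theorem and the
derivative of the Karcher equation have been used before in \cite{La,LP}. The
additional tool here is a continuation of that equation to complex $t$, with
bounds linear in $\ell(A)$, which is given in Section 2. The two theorems are
proved in Sections 3 and 4.

The Lie-Trotter formula $\lim_{t\to0}G(\mu^t)^{1/t}=\exp\int\log A\,d\mu(A)$ was
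obtained for matrices in \cite{HL1} under an exponential moment, and in
\cite{HL2} on all of $\cP^1(\bP_m)$. At the end of Section 4 we deduce the
following quantitative form.

\begin{corollary}\label{C:LT}
Let $\mu\in\cP^1(\bP)$ and $M:=\int\log A\,d\mu(A)$. Then
\begin{equation}\label{LT1}
\bigl\|G(\mu^t)^{1/t}-e^M\bigr\|=o(|t|)\qquad\mbox{as }t\to0.
\end{equation}
If $\int\ell^2\,d\mu<\infty$, then
\begin{equation}\label{LT2}
\frac1t\log G(\mu^t)=M-\frac{t^2}{12}\int_\bP[\log A,[\log A,M]]\,d\mu(A)+o(t^2).
\end{equation}
For each $m\ge2$ and $\varepsilon>0$ there is a measure in $\cP^1(\bP_m)$ for
which the left-hand side of \eqref{LT1} is not $O(|t|^{1+\varepsilon})$.
\end{corollary}

For compactly supported measures on $\bP_m$, \eqref{LT2} is a case of
\cite[Theorem 5]{Pe}.

\section{The Karcher equation in complex time}

For $H\in\bH$ let $s(H)$ be the diameter of the spectrum of $H$. Then
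$\|H-cI\|=s(H)/2$ for a suitable $c\in\bR$, so $\|\ad H\|\le s(H)$. Note that
$\ell(A)=1+s(\log A)$. Inverting the formula
$D\exp(L)[W]=\int_0^1e^{y\ad L}W\,dy\;e^L$ gives
\begin{equation}\label{Dlog}
D\log(e^L)[Ke^L]=b(\ad L)K,\qquad L\in\bH,\ K\in\bB.
\end{equation}

Put
$$
\Sigma:=\{t\in\bC:|\im t|<|\re t|\},\qquad\cD:=\{Y\in\bB:Y+Y^*\in\bP\}.
$$
For $H\in\bH$, $V\in\bB$ and $t\in\Sigma$ with $\re t>0$, define
\begin{equation}\label{Psi}
\Psi_H(t,V):=t\int_\bR(I+PV)^{-1}PV(I-P)\,dx,\qquad
P:=\bigl(I+e^{t(H-xI)}\bigr)^{-1},
\end{equation}
whenever the integral exists. For $\re t<0$ let $\Psi_H(t,V):=\Psi_{-H}(-t,V)$.

\begin{lemma}\label{L:Psi}
Let $H\in\bH$.
\begin{itemize}
\item[(1)] $\Psi_H$ is holomorphic on $\Sigma\times\{\|V\|<1/4\}$, and there
$$
\|\Psi_H(t,V)\|\le24\bigl(1+|t|s(H)\bigr)\|V\|.
$$
\item[(2)] Let $t_0\in\bR\setminus\{0\}$ and $Y_0\in\cD$. Then $\Psi_H$ is
holomorphic and bounded by $C(1+s(H))$ on a neighborhood of $(t_0,Y_0-I)$ in
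$\bC\times\bB$. Neither $C$ nor the neighborhood depends on $H$.
\item[(3)] For $t\in\bR\setminus\{0\}$ and $Y\in\bP$,
$$
\Psi_H(t,Y-I)=tH-\log(Y^{-1}e^{tH}).
$$
\end{itemize}
In {\rm(1)} and {\rm(2)}, $\Psi_H(t,V)$ depends continuously on $H$.
\end{lemma}

\begin{proof}
We may assume $\re t>0$ and $t_0>0$. Let $f(w):=(1+e^w)^{-1}$ for
$w\in\overline\Sigma$. If $-\pi/2\le\re w\le0$, then $\re e^w\ge0$ and so
$|1+e^w|\ge1$. If $\re w<-\pi/2$, then $|1+e^w|\ge1-e^{-\pi/2}>1/2$. Since
$f(w)=e^{-w}f(-w)=1-f(-w)$ and $f'(w)=-f(w)f(-w)$, it follows that
$$
|f(w)|\le2\min\{1,e^{-\re w}\},\qquad|f'(w)|\le4e^{-|\re w|},\qquad
w\in\overline\Sigma.
$$
Let $J$ be the convex hull of the spectrum of $H$. The spectral theorem gives
\begin{equation}\label{P-bounds}
\|P\|\le2,\qquad\|\partial_tP\|\le\frac2{\re t},\qquad
\|P\|\,\|I-P\|\le4e^{-\mathrm{dist}(x,J)\re t}.
\end{equation}
As $|t|\le\sqrt2\re t$, we obtain
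\begin{equation}\label{P-int}
|t|\int_\bR\|P\|\,\|I-P\|\,dx\le4|t|\Bigl(s(H)+\frac2{\re t}\Bigr)
\le12\bigl(1+|t|s(H)\bigr).
\end{equation}

For (1) and (2) it now suffices to bound $(I+PV)^{-1}$ uniformly in $x$ and $H$.
Indeed, the estimates then follow from \eqref{P-int}, while holomorphy and
continuity follow from \eqref{P-bounds} by dominated convergence. In (1) we have
$\|(I+PV)^{-1}\|\le2$. For (2) write $E:=e^{t(H-xI)}$ and $Y:=I+V$, so that
$I+PV=P(E+Y)$. At $(t,Y)=(t_0,Y_0)$ we have $E\ge0$, and hence
$\|(E+Y_0)^{-1}\|\le\|(\re Y_0)^{-1}\|$. Thus
$$
(I+PV)^{-1}=I-(E+Y)^{-1}V
$$
is bounded at this point independently of $x$ and $H$. By the first two
estimates in \eqref{P-bounds} and the Neumann series, twice the same bound holds
on a neighborhood independent of $x$ and $H$.

For (3), apply
$\log T=\int_0^\infty[(1+\lambda)^{-1}I-(T+\lambda I)^{-1}]\,d\lambda$ to
$T=e^{tH}$ and to $T=Y^{-1}e^{tH}$, and substitute $\lambda=e^{tx}$:
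\begin{align*}
tH-\log(Y^{-1}e^{tH})
&=\int_0^\infty\bigl[(e^{tH}+\lambda Y)^{-1}Y-(e^{tH}+\lambda I)^{-1}\bigr]
\,d\lambda\\
&=t\int_\bR\bigl[(E+Y)^{-1}Y-P\bigr]\,dx.
\end{align*}
The last integrand equals $(I+PV)^{-1}[P(I+V)-(I+PV)P]$, which is the integrand
of \eqref{Psi}.
\end{proof}

Next we expand in powers of $t$. Let $H\in\bB$ be arbitrary, $\|V\|<1/8$ and
$|t|\,\|H\|\le1/8$. Then $\|(I+V)^{-1}e^{tH}-I\|<1/2$, so the function
\begin{equation}\label{series}
tH-\log\bigl((I+V)^{-1}e^{tH}\bigr)=\sum_{j\ge0}t^jQ_j(H,V)
\end{equation}
is holomorphic, is bounded by $1/8+\log2<1$, and vanishes at $V=0$. The
coefficients $Q_j$ are holomorphic in $(H,V)$, and $Q_0(H,V)=\log(I+V)$.
Cauchy's estimates and the Schwarz lemma give
\begin{equation}\label{Q1}
\|Q_j(H,V)\|\le8\|V\|\,(8\|H\|)^j,\qquad H\in\bB.
\end{equation}
Adding a scalar to $H$ does not change $Q_j$, so also
\begin{equation}\label{Q2}
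\|Q_j(H,V)\|\le8\|V\|\,(4s(H))^j,\qquad H\in\bH.
\end{equation}
Let $H\in\bH$. By Lemma \ref{L:Psi} and the identity theorem, the series in
\eqref{series} sums to $\Psi_H(t,V)$ when $t\in\Sigma$ and $|t|s(H)<1/4$. By
\eqref{Dlog} and analytic continuation from real $t$,
\begin{equation}\label{linear}
D_V\Psi_H(t,0)=b(t\ad H)\quad(t\in\Sigma),\qquad
D_VQ_j(H,0)=\frac{B_j}{j!}(\ad H)^j.
\end{equation}

Since $B_3=B_5=\dots=0$, we truncate only at orders in
$\cN:=\{1,2,4,6,\dots\}$. For $n\in\cN$ let $n^+$ be the next element of $\cN$,
and set
$$
b_n(z):=b(z)-\sum_{j=0}^n\frac{B_j}{j!}z^j,\qquad
\phi_n(u):=\min\{u^n,u^{n^+}\}\quad(u\ge0).
$$
The function $b_n$ is even and vanishes to order $n^+$ at $0$.

\begin{lemma}\label{L:remainder}
Let $n\in\cN$, $H\in\bH$, $t\in\Sigma$, $\|V\|<1/8$ and $u:=|t|s(H)$. With $C$
depending only on $n$, we have $\|b_n(t\ad H)\|\le C\phi_n(u)$ and
$$
\biggl\|\Psi_H(t,V)-\sum_{j=0}^nt^jQ_j(H,V)-b_n(t\ad H)V\biggr\|
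\le C\|V\|^2\min\{u^n,u^{n+1}\}.
$$
\end{lemma}

\begin{proof}
Let $g(V):=\Psi_H(t,V)-\sum_{j\le n}t^jQ_j(H,V)$. If $u\le1/8$, then summing
\eqref{Q2} over $j>n$ gives $\|g(V)\|\le C\|V\|u^{n+1}$. If $u>1/8$, then Lemma
\ref{L:Psi}\,(1) and \eqref{Q2} give $\|g(V)\|\le C\|V\|u^n$, because $n\ge1$.
So $\|g(V)\|\le C\|V\|\min\{u^n,u^{n+1}\}$ in all cases. By \eqref{linear},
$Dg(0)=b_n(t\ad H)$. The Schwarz lemma for $g(V)-Dg(0)V$, which vanishes to
second order, yields the second assertion. We also get $\|Dg(0)\|\le Cu^n$,
while for $u\le1$ the power series of $b_n$ gives $\|Dg(0)\|\le Cu^{n^+}$.
\end{proof}

For matrices, $\psi(\ad L)$ is the familiar Hessian of half the squared
Riemannian distance, and the invertibility in the next lemma follows from
$\psi\ge1$ on $\bR$. For operators we use the partial fraction expansion
\begin{equation}\label{partial}
\psi(z)=1+2\sum_{k\ge1}\frac{z^2}{z^2+4\pi^2k^2}.
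\end{equation}

\begin{lemma}\label{L:invertible}
Let $\mu\in\cP^1(\bP)$, and let $L:\bP\to\bH$ be continuous with
$\int\|L\|\,d\mu<\infty$. Then $\int\psi(\ad L)\,d\mu$ exists and is an
invertible operator on $\bB$.
\end{lemma}

\begin{proof}
For $a=2\pi k$ let
$$
S_k:=a^2\bigl(a^2+(\ad L)^2\bigr)^{-1}
=\frac a2\int_\bR e^{-a|y|}e^{iy\ad L}\,dy.
$$
Each $e^{iy\ad L}$ is a unitary conjugation, so $\|S_k\|\le1$. From
$\id-S_k=a^{-2}(\ad L)^2S_k$ we get
$\|\id-S_k\|\le\min\{2,\|L\|^2/(\pi k)^2\}$, and thus
$\sum_k\|\id-S_k\|\le C\|L\|$. By \eqref{partial} and dominated convergence,
$\int\psi(\ad L)\,d\mu$ is the norm limit as $N\to\infty$ of
$$
(2N+1)\,\id-2\sum_{k=1}^N\int_\bP S_k\,d\mu.
$$
By the Neumann series, each of these operators has an inverse of norm at most
$1$. Hence so does their limit.
\end{proof}

\section{Proof of Theorem \ref{T:main}}

Throughout this section $X\in\bP$ and $\mu\in\cP^1(\bP)$ are fixed, and we drop
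the subscript from $H_X$, $M_X$ and $Y_X$. Constants may depend on $X$, $\mu$
and $n$. Since $d(X\#_tA,X\#_{t'}A)=|t-t'|\,\|H(A)\|$, the flow stays in
$\cP^1(\bP)$, and $Y$ is continuous by \eqref{contract}, with $Y(0)=I$.

The condition number is submultiplicative, so $s(H(A))\le C\ell(A)$, and
$\ell$ is $\mu$-integrable. Hence
$$
F(t,V):=\int_\bP\Psi_{H(A)}(t,V)\,d\mu(A)
$$
is holomorphic on the sets described in Lemma \ref{L:Psi}\,(1) and (2). By
Cauchy's estimates it may be differentiated under the integral sign. The Karcher
equation for $X\#_t\mu$, conjugated by $X^{1/2}$, reads
$\int\log(Y(t)^{-1}e^{tH})\,d\mu=0$. By Lemma \ref{L:Psi}\,(3) this is
\begin{equation}\label{Karcher-F}
F(t,Y(t)-I)=tM,\qquad t\in\bR\setminus\{0\}.
\end{equation}

We first study \eqref{Karcher-F} near $t=0$, by the contraction principle.

\begin{lemma}\label{L:fixed}
Let $\cU\subset\bC^N$ be open. Let $g:\cU\to\bB$ and
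$\Phi:\cU\times\{\|V\|<1/8\}\to\bB$ be holomorphic, with $\|g(z)\|\le1/32$ and
$\|\Phi(z,V)-\log(I+V)\|\le\|V\|/8$. Then $\Phi(z,V)=g(z)$ has a unique solution
$V(z)$ in the ball $\|V\|\le1/16$. It is holomorphic in $z$, and
$\|V(z)\|\le2\|g(z)\|$.
\end{lemma}

\begin{proof}
On that ball the derivative of $V-\log(I+V)$ has norm at most $1/15$. By Cauchy's
estimate, the derivative of $\Phi(z,V)-\log(I+V)$ has norm at most $1/4$. So
$V\mapsto g(z)+V-\Phi(z,V)$ is $\frac12$-Lipschitz and sends $0$ to $g(z)$.
It therefore maps the ball into itself, and its iterates at $0$ are holomorphic
in $z$ and converge uniformly.
\end{proof}

For $n\in\cN$ with $\int\ell^n\,d\mu<\infty$, define
\begin{gather*}
F_n(t,V):=\sum_{j=0}^nt^j\int_\bP Q_j(H,V)\,d\mu,\qquad
\Delta(t):=\int_\bP b_n(t\ad H)\,d\mu,\\
\Omega_n(r):=\int_\bP\phi_n(r\ell)\,d\mu.
\end{gather*}
From $\ell\ge1$ and dominated convergence,
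\begin{equation}\label{Omega}
r^{n+2}\le r^{n^+}\le\Omega_n(r)=o(r^n)\qquad\mbox{as }r\searrow0.
\end{equation}

\begin{lemma}\label{L:expansion}
Let $n\in\cN$ and $\int\ell^n\,d\mu<\infty$. There is $\tau>0$ such that
$$
Y(t)=I+V_n(t)+R(t),\qquad t\in\bR,\ 0<|t|<\tau,
$$
where $V_n$ is the holomorphic solution of $F_n(t,V)=tM$ on the disc $|t|<\tau$
given by Lemma \ref{L:fixed}, and $R$ is holomorphic on
$\Sigma\cap\{|t|<\tau\}$. As $t\to0$ in $\Sigma$,
\begin{equation}\label{R-asymp}
R(t)=-t\Delta(t)M+O\Bigl(|t|\sqrt{|t|^{n+2}\,\Omega_n(|t|)}\Bigr),
\end{equation}
and in particular $R(t)=O(|t|\,\Omega_n(|t|))$. Moreover, $Y(t)=I+tM+O(t^2)$.
\end{lemma}

\begin{proof}
Let $\omega(r):=\int\min\{(r\ell)^n,(r\ell)^{n+1}\}\,d\mu$. Since
$\min\{u^n,u^{n+1}\}^2\le u^n\phi_n(u)$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{omega}
\Omega_n(r)\le\omega(r)\le C\sqrt{r^n\,\Omega_n(r)}.
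\end{equation}
Integrating Lemma \ref{L:remainder}, we have for $t\in\Sigma$ and $\|V\|<1/8$
\begin{equation}\label{F-Fn}
\begin{gathered}
\|\Delta(t)\|\le C\Omega_n(|t|),\\
\|F(t,V)-F_n(t,V)-\Delta(t)V\|\le C\|V\|^2\omega(|t|).
\end{gathered}
\end{equation}
By \eqref{Q2} and \eqref{F-Fn}, both $F_n(t,V)$ and $F(t,V)$ are of the form
$\log(I+V)+O(|t|\,\|V\|)$ for small $t$. For small $\tau$, Lemma \ref{L:fixed}
thus provides $V_n$, as well as a holomorphic solution $W(t)$ of $F(t,V)=tM$ on
$\Sigma\cap\{|t|<\tau\}$. Both are $O(|t|)$, and the equation then gives
$W(t)=tM+O(|t|^2)$. By \eqref{Karcher-F}, continuity of $Y$ and uniqueness,
$W(t)=Y(t)-I$ for small real $t\ne0$.

Let $R:=W-V_n$. Since $F_n(t,V_n(t))=tM=F(t,W(t))$, \eqref{F-Fn} gives
$$
F_n(t,W(t))-F_n(t,V_n(t))=-t\Delta(t)M+O\bigl(|t|^2\omega(|t|)\bigr).
$$
As $D_VF_n(t,V)=\id+O(|t|+\|V\|)$, the left-hand side is $(\id+O(|t|))R(t)$.
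Inverting this factor and using \eqref{omega}, we obtain \eqref{R-asymp}. The
bound on $R$ follows by \eqref{Omega} and \eqref{F-Fn}.
\end{proof}

\begin{lemma}\label{L:sufficient}
If $\mu$ satisfies $(T_p)$, then $Y$ is of class $C^{p+1}$ near $0$. If $\ell$ is
bounded on the support of $\mu$, then $Y$ is analytic near $0$.
\end{lemma}

\begin{proof}
Choose $n\in\cN$ with $n\le p<n^+$. Then $\int\ell^n\,d\mu<\infty$. We claim
that $\Omega_n(r)=O(r^p)$, with $o$ in place of $O$ when $p$ is an integer. For
$p=n$ this is \eqref{Omega}. For $n<p<n^+$ write
$$
r^{-p}\Omega_n(r)=\int_0^\infty\phi_n'(u)u^{-p}\cdot(u/r)^p\mu(\ell>u/r)\,du.
$$
The first factor is integrable. The second is bounded, and it tends to $0$ with
$r$ when $p$ is an odd integer. This proves the claim.

For real $t\ne0$ the disc with center $t$ and radius $|t|/2$ lies in $\Sigma$.
Lemma \ref{L:expansion} and Cauchy's estimates therefore give
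$$
R^{(j)}(t)=O(|t|^{p+1-j}),\qquad j\ge0,
$$
as $t\to0$ in $\bR$, again with $o$ when $p$ is an integer. Let
$k:=\lfloor p\rfloor+1$. Then $R^{(j)}(t)\to0$ for $j\le k$, so $R$ is $C^k$ near
$0$ once we set $R(0):=0$. If $\theta:=p-\lfloor p\rfloor>0$, then integrating
$R^{(k+1)}(t)=O(|t|^{\theta-1})$ shows that $R^{(k)}$ is H\"older continuous with
exponent $\theta$. As $V_n$ is analytic, the first assertion follows.

If $\ell$ is bounded on the support, then by \eqref{Q2} the series
$\sum_jt^j\int Q_j(H,V)\,d\mu$ extends $F$ to all small $t\in\bC$, and it is of
the form $\log(I+V)+O(|t|\,\|V\|)$. Apply Lemma \ref{L:fixed} and
\eqref{Karcher-F}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
Fix a real $t_0\ne0$. Put $Y_0:=Y(t_0)$ and
$L:=\log Y_0^{-1/2}e^{t_0H}Y_0^{-1/2}$, so that $\int L\,d\mu=0$ by
\eqref{Karcher}. The map
$$
\Phi(t,K):=Y_0^{1/2}\Bigl[F\bigl(t,Y_0^{1/2}(I+K)Y_0^{1/2}-I\bigr)-tM\Bigr]
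Y_0^{-1/2}
$$
is holomorphic near $(t_0,0)\in\bC\times\bB$ and vanishes at this point. For
real $t$ and self-adjoint $K$, Lemma \ref{L:Psi}\,(3) gives
$$
\Phi(t,K)=-\int_\bP\log\bigl((I+K)^{-1}Y_0^{-1/2}e^{tH}Y_0^{-1/2}\bigr)\,d\mu.
$$
Hence, by \eqref{Dlog} and $\int L\,d\mu=0$,
\begin{align*}
D_K\Phi(t_0,0)&=\int_\bP b(\ad L)\,d\mu=\int_\bP\psi(\ad L)\,d\mu,\\
\partial_t\Phi(t_0,0)&=-\int_\bP b(\ad L)\bigl(Y_0^{-1/2}HY_0^{1/2}\bigr)\,d\mu.
\end{align*}
The first operator is invertible by Lemma \ref{L:invertible}. By the holomorphic
implicit function theorem in Banach spaces, the zeros of $\Phi$ near $(t_0,0)$
form the graph of a holomorphic map $K(t)$. By \eqref{Karcher-F} and continuity
of $Y$, we have $Y(t)=Y_0^{1/2}(I+K(t))Y_0^{1/2}$ for real $t$ near $t_0$. So $Y$
is analytic at $t_0$, and implicit differentiation gives \eqref{deriv}.

Since $(T_1)$ always holds, $Y$ is $C^2$ near $0$ by Lemma \ref{L:sufficient}.
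Lemma \ref{L:expansion} gives $Y'(0)=M$, which is \eqref{deriv} at $t=0$.
Finally, the first form of \eqref{Karcher} is preserved when $Z$ and $A$ are both
inverted, so $Y(t)Y(-t)=I$. Differentiating twice at $0$ gives
$Y''(0)=Y'(0)^2=M^2$.
\end{proof}

\section{Proof of Theorem \ref{T:main2}}

Theorem \ref{T:main} and Lemma \ref{L:sufficient} give (i)$\Rightarrow$(ii) and
(a)$\Rightarrow$(b) on any Hilbert space. What remains is (iii)$\Rightarrow$(i)
and (c)$\Rightarrow$(a) for $\mu\in\cP^1(\bP_m)$.

Pushing $\mu$ forward by $A\mapsto(\det A)^{-1/m}A$ preserves $\ell$, and by
\eqref{Karcher} it multiplies $\beta_X(t)$ by $e^{ct}$ for some $c\in\bR$.
Applying one congruence to both $\mu$ and $X$ applies it to $\beta_X$, and
changes $\ell$ by a bounded amount. These operations do not affect the six
conditions. Performing them in turn, we may assume that
\begin{equation}\label{normal}
\det A=1\ \mbox{ for $\mu$-a.e.\ $A$},\qquad G(\mu)=I,\ \mbox{ i.e., }M_I=0.
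\end{equation}
(After the first step $\det G(\mu)=1$, by taking the trace in \eqref{Karcher}.)
Note that $\cD$ is now a convex open subset of $\bM_m$ containing $\bP_m$.

\begin{lemma}\label{L:complexX}
The maps $X\mapsto H_X(A)$ and $X\mapsto M_X$ extend holomorphically to $\cD$.
For $X$ in a compact subset of $\cD$ and all $A\in\bP_m$ with $\det A=1$, we
have $\|H_X(A)\|\le C\ell(A)$. The derivative $DM(I)$ of $X\mapsto M_X$ at $I$
is invertible.
\end{lemma}

\begin{proof}
By Lemma \ref{L:Psi}\,(3),
$$
H_X(A)=X^{1/2}\bigl(\log A-\Psi_{\log A}(1,X-I)\bigr)X^{-1/2},\qquad X\in\bP_m.
$$
The principal square root is holomorphic on $\cD$, and $\|\log A\|\le\ell(A)$
when $\det A=1$. So Lemma \ref{L:Psi}\,(2) gives the extensions and the bound.
By \eqref{linear} and $M_I=0$ we have $DM(I)=-\int\psi(\ad\log A)\,d\mu(A)$, and
Lemma \ref{L:invertible} applies.
\end{proof}

A matrix $A$ contributes nothing to the main term of \eqref{R-asymp} if $H_X(A)$
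commutes with $M_X$. The next lemma shows that finitely many starting points
suffice to detect every $A$ with large $\ell(A)$.

\begin{lemma}\label{L:commutator}
If $\cX\subset\bP_m$ is not null, then there are $X_1,\dots,X_N\in\cX$ and $c>0$
such that
$$
\max_{1\le i\le N}\bigl\|[H_{X_i}(A),M_{X_i}]\bigr\|\ge c\,\ell(A)
$$
for all $A\in\bP_m$ with $\det A=1$ and $\ell(A)\ge1/c$.
\end{lemma}

\begin{proof}
Let $(X_i)$ be a dense sequence in $\cX$. If the assertion fails, there are $A_k$
with $\det A_k=1$ and $\ell(A_k)\ge k$ such that the functions
$U_k(X):=H_X(A_k)/\ell(A_k)$ satisfy $\|[U_k(X_i),M_{X_i}]\|<1/k$ for $i\le k$.
By Lemma \ref{L:complexX} and Montel's theorem, a subsequence of $(U_k)$ converges
locally uniformly on $\cD$ to a holomorphic function $U$. The real analytic
function $[U(X),M_X]$ on $\bP_m$ vanishes on the non-null set $\cX$, so it
vanishes identically. Differentiating at $I$, where $M_I=0$, we find that $U(I)$
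commutes with the range of $DM(I)$. Hence $U(I)$ is a scalar. This is impossible,
because $s(U_k(I))=1-1/\ell(A_k)\to1$.
\end{proof}

We now write $R_X$ and $\Delta_X$ for the maps $R$ and $\Delta$ of Section 3.

\begin{lemma}\label{L:lower}
Let $n\in\cN$ and $\int\ell^n\,d\mu<\infty$, and let $X_1,\dots,X_N$ be as in
Lemma \ref{L:commutator}. Then for all small $t>0$,
$$
\mu(\ell>1/t)\le\Omega_n(t)\le
C\biggl(t^{n^+}+\frac1t\sum_{i=1}^N\|R_{X_i}(t)\|\biggr).
$$
\end{lemma}

\begin{proof}
The first inequality holds because $\phi_n\ge1$ on $[1,\infty)$. For the second,
write $n^+=2q$. Expanding each term of \eqref{partial} gives
$$
b_n(x)=2(-1)^{q-1}\sum_{k\ge1}\frac{(x/2\pi k)^{2q}}{1+(x/2\pi k)^2},
\qquad x\in\bR.
$$
Thus $b_n$ has constant sign on $\bR$. Moreover, $|b_n(x)|\ge c_1\phi_n(|x|)$ for
some $c_1>0$. For $n\ge2$ this follows from the term $k=1$. For $n=1$ it follows
from $b_1(x)\sim x^2/12$ at $0$ and $b_1(x)\sim|x|/2$ at infinity.

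Let $H,M\in\bH_m$. In an orthonormal eigenbasis of $H$, with eigenvalues $h_j$,
\begin{equation}\label{quadratic}
\tr\bigl(M\,b_n(t\ad H)M\bigr)=\sum_{j,k}b_n\bigl(t(h_j-h_k)\bigr)|M_{jk}|^2.
\end{equation}
Suppose that $\det A=1$ and $\ell(A)\ge1/c$. Take $H=H_{X_i}(A)$ and $M=M_{X_i}$
with $i$ given by Lemma \ref{L:commutator}. Then
$|h_j-h_k|\,|M_{jk}|\ge c\,\ell(A)/m$ for some $j,k$. Since
$|h_j-h_k|\le C\ell(A)$ and $|M_{jk}|\le C$, we get both
$|h_j-h_k|\ge c_2\ell(A)$ and $|M_{jk}|\ge c_2$, with $c_2>0$ independent of $A$.
So \eqref{quadratic} has modulus at least $c_3\phi_n(t\ell(A))$, with $c_3>0$.
Its sign is the same for all $A$ and $i$, and therefore
\begin{align*}
\sum_{i=1}^N\bigl|\tr\bigl(M_{X_i}\Delta_{X_i}(t)M_{X_i}\bigr)\bigr|
&\ge c_3\int_{\ell\ge1/c}\phi_n(t\ell)\,d\mu\\
&\ge c_3\bigl(\Omega_n(t)-(t/c)^{n^+}\bigr).
\end{align*}
Together with \eqref{R-asymp} and $t^{n+2}\le t^{n^+}$, this yields
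$$
\Omega_n(t)\le Ct^{n^+}+\frac Ct\sum_{i=1}^N\|R_{X_i}(t)\|
+C\sqrt{t^{n^+}\Omega_n(t)}.
$$
The last term is at most $\frac12\Omega_n(t)+\frac12C^2t^{n^+}$, and the lemma
follows.
\end{proof}

\begin{proof}[Proof of {\rm(iii)}$\Rightarrow${\rm(i)}]
There is nothing to prove for $p=1$. We treat $n<p\le n^+$ by induction on
$n\in\cN$. We have $\int\ell^n\,d\mu<\infty$: for $n=1$ because
$\mu\in\cP^1(\bP_m)$, and for even $n$ by the previous step, as
$C^{p+1}\subset C^{n+1}$.

Let $X$ belong to the set $\cX$ in (iii). Then $R_X=Y_X-I-V_n$ is $C^{p+1}$ near
$0$, and it is $o(|t|^{n+1})$ by Lemma \ref{L:expansion} and \eqref{Omega}. So its
derivatives of order at most $n+1$ vanish at $0$. Since $\Delta_X$ is even,
\eqref{R-asymp} and \eqref{Omega} also give
$$
R_X(t)+R_X(-t)=o(|t|^{n+2}).
$$
Hence $R_X^{(n+2)}(0)=0$ if $n$ is even and $p\ge n+1$. In every case Taylor's
formula now gives $R_X(t)=O(|t|^{p+1})$, and $R_X(t)=o(|t|^{p+1})$ when $p$ is an
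odd integer.

By Lemma \ref{L:lower}, $\mu(\ell>1/t)\le\Omega_n(t)=O(t^p)$, with $o(t^p)$ when
$p$ is an odd integer. This is $(T_p)$ if $p<n^+$. If $p=n^+$, then
$t^{-p}\phi_n(t\ell)\to\ell^p$ as $t\searrow0$, and Fatou's lemma gives
$\int\ell^p\,d\mu<\infty$.
\end{proof}

For analyticity we use the \emph{two-constants theorem} of pluripotential theory
(see \cite[Chapter 4]{Kl}) in the following form. Let $\cU\subset\bC^d$ be a
bounded domain, and let $S,S'\subset\cU$ be compact with $S$ non-pluripolar. Then
there is $\alpha\in(0,1)$ such that
\begin{equation}\label{two-const}
\sup_{S'}|g|\le\Bigl(\sup_S|g|\Bigr)^\alpha\Bigl(\sup_\cU|g|\Bigr)^{1-\alpha}
\end{equation}
for all bounded holomorphic $g$ on $\cU$. A subset of $\bR^d\subset\bC^d$ of
positive Lebesgue measure is non-pluripolar. We apply this to
$\bH_m\subset\bM_m$.

\begin{proof}[Proof of {\rm(c)}$\Rightarrow${\rm(a)}]
By (iii)$\Rightarrow$(i), all the numbers $\rho_n:=(\int\ell^n\,d\mu)^{1/n}\ge1$
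are finite. It suffices to bound them for even $n$. In this proof, constants do
not depend on $n$. Put
$$
v_k(X):=Y_X^{(k+1)}(0)/(k+1)!,\qquad k\ge0,
$$
so that $v_0(X)=M_X$.

Let $\cU$ be a domain with compact closure in $\cD$. For $X\in\cU$ define
$F_n(t,X,V):=\sum_{j\le n}t^j\int Q_j(H_X,V)\,d\mu$. By Lemma \ref{L:complexX},
\eqref{Q1} and H\"older's inequality,
$$
\|F_n(t,X,V)-\log(I+V)\|\le8\|V\|\sum_{j=1}^n(C\rho_n|t|)^j.
$$
So Lemma \ref{L:fixed} applies on $\{|t|<c/\rho_n\}\times\cU$ for some $c>0$. It
gives a holomorphic solution of
\begin{equation}\label{truncated}
F_n(t,X,V_n(t,X))=tM_X,\qquad\|V_n(t,X)\|\le2|t|\,\|M_X\|.
\end{equation}
For $X\in\cU\cap\bP_m$, Lemma \ref{L:expansion} gives
$Y_X(t)=I+V_n(t,X)+o(|t|^{n+1})$. Thus for $k\le n$ the coefficient of $t^{k+1}$
in $V_n(t,X)$ is a holomorphic extension of $v_k$ to $\cU$. By Cauchy's estimates,
\begin{equation}\label{vk}
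\sup_\cU\|v_k\|\le C(C\rho_n)^k,\qquad0\le k\le n.
\end{equation}

In particular each $v_k$ is continuous on $\bP_m$. The sets
$$
S_N:=\bigl\{X:N^{-1}I\le X\le NI,\ \|v_k(X)\|\le N^{k+1}\mbox{ for all }k\bigr\},
\qquad N\ge1,
$$
are therefore compact, and they cover the set in (c). Fix $N$ such that $S_N$ has
positive measure, and fix $\cU$ containing $S_N$ and a closed ball $S'$ about
$I$. Apply \eqref{two-const} and \eqref{vk} to the entries of $v_k$, and then
Cauchy's estimate on $S'$. We find that the operators
$\Gamma_k:=Dv_k(I)\circ DM(I)^{-1}$ on $\bM_m$ satisfy
\begin{equation}\label{Gamma}
\Gamma_0=\id,\qquad\|\Gamma_k\|\le\gamma^k\quad(1\le k\le n),\qquad
\mbox{where }\gamma:=C\rho_n^{1-\alpha}.
\end{equation}

Now differentiate \eqref{truncated} in $X$ at $I$. We have $V_n(t,I)=0$ because
$M_I=0$, and $F_n(t,X,0)=0$ for all $X$. By \eqref{linear}, the result is
$$
\biggl(\sum_{j=0}^nt^j\Lambda_j\biggr)\biggl(\sum_{k=0}^nt^k\Gamma_k\biggr)
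=\id+O(t^{n+1}),\qquad
\Lambda_j:=\frac{B_j}{j!}\int(\ad\log A)^j\,d\mu(A).
$$
Hence $\Lambda_j=-\sum_{k=1}^j\Lambda_{j-k}\Gamma_k$ for $1\le j\le n$, and
\eqref{Gamma} gives $\|\Lambda_j\|\le(2\gamma)^j$ by induction on $j$.

On the other hand, $n$ is even, so $|B_n|/n!=2\zeta(n)(2\pi)^{-n}\ge(2\pi)^{-n}$.
The trace of the operator $(\ad\log A)^n$ is
$\sum_{j,k}(h_j-h_k)^n\ge(\ell(A)-1)^n$, where the $h_j$ are the eigenvalues of
$\log A$. By Minkowski's inequality,
$$
\Bigl(\frac{\rho_n-1}{2\pi}\Bigr)^n\le|\tr\Lambda_n|\le m^2\|\Lambda_n\|
\le m^2\bigl(2C\rho_n^{1-\alpha}\bigr)^n.
$$
Since $\alpha>0$, the $\rho_n$ are bounded. So the continuous function $\ell$ is
bounded on the support of $\mu$. This completes the proof of Theorem
\ref{T:main2}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:LT}]
Theorem \ref{T:main} with $X=I$ gives $G(\mu^t)=e^{tM}+o(t^2)$. Hence
$t^{-1}\log G(\mu^t)=M+o(t)$, which implies \eqref{LT1}.

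If $\int\ell^2\,d\mu<\infty$, Lemma \ref{L:expansion} with $n=2$ gives
$\log G(\mu^t)=Z(t)+o(t^3)$, where $Z:=\log(I+V_2)$ is analytic and $Z(0)=0$. By
\eqref{series} and the Baker-Campbell-Hausdorff formula, the equation
$F_2(t,e^Z-I)=tM$ becomes
$$
Z+\frac t2[Z,M]-\frac t{12}[Z,[Z,M]]+\frac{t^2}{12}\int_\bP[H,[H,Z]]\,d\mu
=tM+O(t^4),
$$
with $H=\log A$. Comparing the coefficients of $t$, $t^2$ and $t^3$ gives
\eqref{LT2}.

For the last assertion we may assume $\varepsilon<1$. Choose
$\mu\in\cP^1(\bP_m)$ violating $(T_{1+\varepsilon})$, normalized as in
\eqref{normal}. Let $\mu_X$ be its image under $A\mapsto X^{-1/2}AX^{-1/2}$, so
that $G((\mu_X)^t)=Y_X(t)$. Suppose that every $\mu_X$ had error
$O(|t|^{1+\varepsilon})$ in \eqref{LT1}. Then
$Y_X(t)=e^{tM_X}+O(|t|^{2+\varepsilon})$. So for $n=1$ the remainder $R_X$, which
is $o(t^2)$, would differ from an analytic function by $O(|t|^{2+\varepsilon})$,
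and would itself be $O(|t|^{2+\varepsilon})$. Lemma \ref{L:lower} would then give
$(T_{1+\varepsilon})$, a contradiction.
\end{proof}

\section{Final remarks and open problems}

(1)\enspace
Conditions (iii) and (c) cannot be weakened to a single starting point, because
$\beta_X$ is constant for $X=G(\mu)$ \cite[Section 3]{HL2}. When $(T_p)$ fails,
the set of $X$ with $\beta_X\in C^{p+1}(\bR)$ is thus null but not empty. We do
not know how to describe this set in terms of $\mu$.

(2)\enspace
Finite dimensionality is used only for the converse statements in Section 4,
through traces, Lebesgue measure and compactness. We do not claim that $(T_p)$ is
necessary for (ii) in infinite dimensions, and the exact condition there remains
to be found.

(3)\enspace
The flow and its barycentric trajectory make sense on every Cartan-Hadamard
manifold, whereas \eqref{Psi} relies on the resolvent formula for the operator
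logarithm. It would be interesting to know which bounds on the curvature and its
derivatives give smoothness away from $t=0$ under a first moment alone.

\end{document}
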